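# A Short Convergence Proof for Adaptive Clipping in Differentially Private Federated Learning under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the high-probability convergence theorem of Fukami, Murata and Niwa (2025) for private federated averaging with an adaptive clipping radius. Clipping weights stay within a factor of two of their values at the start of a round. Each round can therefore be treated as one gradient step on the sampled losses, and one exponential moment controls both the sampling error and the privacy noise. The resulting bound has explicit constants, has no minibatch variance term, and covers sampling without replacement. We also correct two omissions made when the noise level is substituted in the published statement, and we show that each omission makes that statement false.

## 1 Introduction

In federated learning, clients fit a common model while keeping their records. Their messages can still reveal those records, so the messages are often required to satisfy differential privacy (DP). The usual method clips each per-sample gradient and adds Gaussian noise proportional to the clipping radius (Abadi et al., 2016).

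When one model fits every record, all per-sample gradients become small near that model, and a fixed radius leads to unnecessary noise. Fukami, Murata and Niwa (2025), hereafter FMN, proposed AdaptDP-FedAvg, whose radius follows a private estimate of the root-mean-square gradient norm. Their main result (Theorem 2, restated in their appendix as Theorem 3) is a high-probability convergence rate for smooth convex losses.

Their proof follows the averaged model through every local step. It uses two martingale inequalities for norm-subGaussian vectors, five further lemmas, two propositions, and an auxiliary clipping operation added to the algorithm. Our purpose is to prove the theorem without this machinery.

**Main Contributions**

We prove the convergence rate for arbitrary noise levels (Theorem 1). The complete proof is in Appendices C.1–C.3. It uses only the basic inequalities for smooth convex functions, Gaussian tails and Markov's inequality. The rate of FMN follows by substituting the noise level (Corollary 1), with one error term and two step-size restrictions removed.

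The last step of FMN's proof drops part of the noise variance, once in the hypothesis and once in the conclusion. Corollary 1 keeps both parts. It implies the full bound that their argument derives before this step. Remark 1 gives the exact comparison, and Appendix D shows that neither correction can be left out.

**Related Works**

We know of no other proof of the theorem. From FMN we keep the idea of bounding the squared radius by the loss and absorbing it in the descent term. Analyzing a round from its starting point, through a three-point convexity inequality, follows Karimireddy et al. (2020). FMN use such an inequality at the averaged local iterates. Das et al. (2023) treat fixed-radius clipping under interpolation as a reweighting of the losses.

Bounding an exponential moment directly is a standard route to high-probability rates (Harvey et al., 2019; Liu et al., 2023). Related results under interpolation concern local SGD (Qin et al., 2024), tail bounds for SGD (Galli et al., 2026), and clipped SGD under strong growth (Lobanov & Koloskova, 2026). Our second counterexample adapts the iterate-bias construction of Glasgow et al. (2022).

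## 2 Notation and Problem Settings

**Notation.** Norms are Euclidean, $[k]=\{1,\dots,k\}$, and $\vee,\wedge$ denote maximum and minimum. $\mathrm{Clip}(\cdot,C)$ is the projection onto the centered ball of radius $C$. The notation $\widetilde O$ hides polylogarithmic factors. A hypothesis $\eta\le\widetilde O(a)$ means that $\eta$ is at most $a$ divided by a sufficiently large such factor.

**Objective Function.** Each client $p\in[P]$ holds a dataset $D_p$ of $m$ records ($m$ is $n_{\rm loc}$ in FMN). Their disjoint union $D$ has $n=Pm$ records. We minimize $f=\frac1n\sum_{z\in D}\ell_z$ on $\mathbb R^d$.

**Differential Privacy Constraint.** The messages of each client must be $(\varepsilon,\delta)$-DP with respect to replacing one of its records.

**Definition 1** (Maximum-to-mean ratio). Let $S(x)=\frac1n\sum_z\|\nabla\ell_z(x)\|^2$ and $\tau_1(x)=\max_z\|\nabla\ell_z(x)\|^2/S(x)$, with $0/0=1$.

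Throughout, we make the four assumptions of FMN.

**Assumption 1.** Each $\ell_z$ is convex.

**Assumption 2.** Each $\ell_z$ is nonnegative, and some $x_*$ with $\|x_*\|\le B$, $B>0$, satisfies $\ell_z(x_*)=0$ for all $z$.

**Assumption 3.** Each $\ell_z$ is $G$-Lipschitz.

**Assumption 4.** Each $\nabla\ell_z$ is $L$-Lipschitz.

## 3 Algorithm and Approach

### 3.1 Review of AdaptDP-FedAvg

Fix $\eta,\tau,\sigma,\sigma^C>0$, $\hat G\ge G$ and $u\in(0,1)$. As in FMN, put
$$\nu=\sigma^C\hat G^2\sqrt{2\log(2PR/u)/P}.$$

**Algorithm 1.** Set $x_0=x_{\rm ini}$. For $r=1,\dots,R$:

1. Client $p$ draws $\xi_r^{(p)}\sim N(0,(\sigma^C)^2\hat G^4)$ and releases
$$G_r^{(p)}=\frac1m\sum_{z\in D_p}\big(\|\nabla\ell_z(x_{r-1})\|^2\wedge\hat G^2\big)+\xi_r^{(p)}.$$
2. The server sets $C_r=\hat G\wedge\sqrt{0\vee2\tau\big(\frac1P\sum_pG_r^{(p)}+\nu\big)}$.
3. Client $p$ starts at $x_{0,r-1}^{(p)}=x_{r-1}$. For $k\in[K]$, it draws a minibatch $I_{k,r}^{(p)}$ of size $b$ and $\zeta_{k,r}^{(p)}\sim N(0,I_d)$, and sets
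$$x_{k,r-1}^{(p)}=x_{k-1,r-1}^{(p)}-\frac\eta b\sum_{z\in I_{k,r}^{(p)}}\mathrm{Clip}\big(\nabla\ell_z(x_{k-1,r-1}^{(p)}),C_r\big)-\eta\sigma C_r\zeta_{k,r}^{(p)}.$$
4. With $\bar x_{k,r-1}=\frac1P\sum_px_{k,r-1}^{(p)}$, the server sets $x_r=\mathrm{Clip}(\bar x_{K,r-1},B)$.

Return $x^{(\rm out)}=\frac1{KR}\sum_{r\in[R]}\sum_{k\in[K]}\bar x_{k-1,r-1}$.

All draws are independent. Minibatches are uniform on $D_p$, either with or without replacement.

### 3.2 Our Approach

For $C>0$, define the clipping weight and the weighted losses by
$$w_z^C(x)=\frac1{1\vee(\|\nabla\ell_z(x)\|/C)},\qquad \ell_z^C=w_z^C\ell_z,\qquad f^C=\frac1n\sum_z\ell_z^C,$$
and put $w_z^0=0$. Thus $\mathrm{Clip}(\nabla\ell_z,C)=w_z^C\nabla\ell_z$. The proof rests on two observations.

First, $1/w_z^C$ is at least $1$ and is $(L/C)$-Lipschitz. The weights at two points within distance $C/L$ therefore agree up to a factor of two, however small they are. This lets us measure the progress of every local gradient at the single point $x_{r-1}$.

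Second, we measure that progress on the records actually sampled, and never compare a minibatch gradient with its mean. What remains random is a bounded nonnegative scalar and a Gaussian scalar. They are independent given the start of the round.

## 4 Theoretical Analysis

### 4.1 DP Guarantee Analysis

We recall the calibration of FMN. Let $\varepsilon=O(\log(1/\delta))$, $\alpha=1+\lceil2\log(1/\delta)/\varepsilon\rceil$, $\gamma=b/m$ and $\theta=4/(b\sigma)^2$. Define
$$\mathcal S(\sigma)=\frac1{\alpha-1}\log\Big(1+\gamma^2\binom\alpha2\big(4(e^\theta-1)\wedge2e^\theta\big)+2\sum_{j=3}^\alpha\gamma^j\binom\alpha je^{j(j-1)\theta/2}\Big),$$
$$(\sigma^C)^2=\frac{8\alpha R}{m^2\varepsilon},\qquad \sigma=\min\{\sigma'>0:KR\,\mathcal S(\sigma')\le\varepsilon/4\}.\tag{1}$$
As in FMN, this calibration is used when the minimum exists and $b\le\frac m{2e\alpha}\wedge(\frac{4m}{\alpha\sigma^2})^{1/3}$. Write
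$$s_1=\frac{KR}{m^2\varepsilon^2},\qquad s_2=\frac1{b^2\varepsilon},\qquad s=s_1+s_2.$$

**Proposition 1** (DP noise size). *Under (1), $\sigma^C=\widetilde O(\sqrt R/(m\varepsilon))$ and $\sigma^2=\widetilde O(s)$. With sampling without replacement, Algorithm 1 is $(\varepsilon,\delta)$-DP.*

This result is due to FMN. Appendix B proves it for completeness.

### 4.2 Utility Analysis

**Notation used in utility analysis.** Put
$$h=\eta K,\qquad \Delta=\|x_{\rm ini}-x_*\|\vee2B,\qquad \lambda=4\log(6PKR/u),$$
$$\rho=\eta\big(K-1+\sigma\sqrt{\lambda(K-1)d}\big),\qquad A=L\rho^2+\frac{3\lambda\eta\sigma^2d}P.$$
Step 4 ensures $\|x_r-x_*\|\le\Delta$ for all $r\ge0$. Let $\tau_1^{\max}=\max_{r\in[R]}\tau_1(x_{r-1})$ and
$$\kappa=\sqrt{1\vee(\tau_1^{\max}/\tau)},\qquad \psi=\tau\kappa,\qquad \phi=\kappa+\sqrt\psi.$$
FMN assume $\tau\le\tau_1^{\max}$, in which case $\psi$ and $\phi$ are their $\psi(\tau)$ and $\phi(\tau)$. These quantities are random, so we state the results as implications that hold with high probability.

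For round $r$, define
$$F_r=f^{C_r}(x_{r-1}),\qquad \hat F_r=\frac1{PKb}\sum_{p,k}\sum_{z\in I_{k,r}^{(p)}}\ell_z^{C_r}(x_{r-1}),$$
$$\Xi_r=\frac{\eta\sigma C_r}P\sum_{p,k}\zeta_{k,r}^{(p)},\qquad M_r=h\hat F_r+2\langle\Xi_r,x_{r-1}-x_*\rangle,$$
and $\bar\xi_r=\frac1P\sum_p\xi_r^{(p)}$. Let $E$ be the event that, for all $r\in[R]$, $p\in[P]$ and $k\in[K-1]$,
$$|\bar\xi_r|<\nu,\qquad \Big\|\sum_{j=1}^k\zeta_{j,r}^{(p)}\Big\|^2\le\lambda kd,\qquad \Big\|\sum_{p'=1}^P\sum_{j=1}^K\zeta_{j,r}^{(p')}\Big\|^2\le\lambda PKd.$$
When $K=1$, only the first and third conditions are imposed.

We first bound the radius by the loss, and then bound the effect of one round. Both statements are deterministic on $E$.

**Proposition 2** (Clipping radius). *On $E$, every round satisfies $C_r>0$, $f(x_{r-1})\le\kappa F_r$ and $C_r^2\le4\psi LF_r+4\tau\nu$.*

**Proposition 3** (One-round analysis). *Suppose $2hL\le1$ and $L\rho\le1$. On $E$, every round satisfies*
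$$\|x_r-x_*\|^2\le\|x_{r-1}-x_*\|^2-M_r+h\Big(L\rho^2+\frac{2\lambda\eta\sigma^2d}P\Big)C_r^2.$$

Summing over rounds gives the main result.

**Theorem 1** (Convergence rate). *For any noise levels $\sigma,\sigma^C>0$, the following holds with probability at least $1-u$. If*
$$2\eta KL\le1,\qquad L\rho\le1,\qquad16\psi LA\le1,\tag{2}$$
*then*
$$\mathcal E:=\frac1{KR}\sum_{r=1}^R\sum_{k=1}^Kf^{C_r}(\bar x_{k-1,r-1})\le\frac{17\Delta^2\log(4e/u)}{\eta KR}+72\,\tau\nu A.$$

**Corollary 1** (Theorem 2 of FMN, corrected). *Use calibration (1) and $\hat G=\Theta(G)$. With probability at least $1-u$, if*
$$\eta\le\widetilde O\Big(\frac1{\phi KL}\wedge\frac1{\phi L\sqrt{Kds}}\wedge\frac P{\psi Lds}\Big),\tag{3}$$
*then*
$$\mathcal E\le\widetilde O\left(\frac{\|x_{\rm ini}-x_*\|^2+B^2}{\eta KR}+\frac{\tau\sqrt RG^2}{m\sqrt P\varepsilon}\Big(\eta^2K^2L+\frac{\eta ds}P+\eta^2KLds\Big)\right).\tag{4}$$

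**Remark 1** (Comparison with the published statement). In our notation, FMN print the hypothesis
$$\eta\le\widetilde O\Big(\frac1{\phi KL}\wedge\frac1{\phi L\sqrt{Kds_1}}\wedge\frac P{\psi Lds_1}\wedge\frac1{KGB}\wedge\frac{Pb}{\psi L}\Big)\tag{3'}$$
and the conclusion (4) with its inner bracket replaced by
$$\eta^2K^2L+\frac{\eta ds}P+\eta^2KLds_2+\frac\eta{Pb}.\tag{4'}$$
We do not need the last two restrictions in (3′), the last term in (4′), or $\tau\le\tau_1^{\max}$.

The other differences are that (3′) has $s_1$, and one term of (4′) has $s_2$, where we have $s$. Both arise in FMN's final substitution. Before it, their Proposition 3 assumes $\eta\le\widetilde O(1/(\kappa L\sigma\sqrt{Kd}))$, their absorption step needs $\eta\le\widetilde O(P/(\psi L\sigma^2d))$, and their bound contains $\eta^2KL\sigma^2d$. Appendix D shows that each omission separately makes the statement false.

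Corollary 1 gives the printed statement unchanged whenever the omitted parts are dominated. For example, (3′) implies (3) if $s_2\le s_1$ or $d\le b\varepsilon$. The term $\eta^2KLds_1$ is at most (4′) if $Rd\le m^2\varepsilon^2$ or $\eta KLP\le1$.

Since $\rho=0$ when $K=1$, Theorem 1 also gives a simple utility bound. Let $\epsilon_0=\sqrt d/(m\sqrt P\varepsilon)$, the utility of DP-SGD up to logarithms.

**Corollary 2** (Utility bound). *Let $\Delta,\hat G,L=\Theta(1)$ and fix $\bar\psi\ge1$. Take $K=1$, full local batches, $\eta=1/(2L)$, and $\sigma=\sigma^C$ with $\sigma^C$ as in (1). Algorithm 1 is then $(\varepsilon,\delta)$-DP. For a suitable $R$, with probability at least $1-u$, $\psi\le\bar\psi$ implies*
$$f(x^{(\rm out)})\le\widetilde O(\kappa U),\qquad U=(\tau^2/d)^{1/5}\epsilon_0^{6/5}+\bar\psi\epsilon_0^2.$$

**Remark 2** (Comparison with the published utility bound). FMN tune their parameters using $\psi$, which corresponds to $\bar\psi=\psi$. Their Corollary 1 bounds $f(x^{(\rm out)})$ by $\kappa$ times a sum of eight terms, including $T=(\tau^2/d)^{2/9}\epsilon_0^{10/9}$ and $\psi\epsilon_0^2$. The first term of $U$ equals $T^{9/10}(\epsilon_0^2)^{1/10}\le T+\epsilon_0^2$, so our bound is at least as strong.

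FMN also state a variant for a subset containing a fraction $q<1$ of the records. We do not claim that variant. Its proof intersects one such subset for each iterate, and the intersection need not contain $qn$ records.

## 5 Conclusion

Clipping weights are stable up to a constant factor, so the analysis of AdaptDP-FedAvg reduces to one pathwise inequality per round and one scalar concentration bound. The argument applies to the unmodified algorithm and allows sampling without replacement. The privacy and utility guarantees therefore hold for the same sampling scheme.

## A Preliminary

**Smooth convex functions.** A convex function $\ell$ with $L$-Lipschitz gradient satisfies (Nesterov, 2018, Theorem 2.1.5)
$$\frac1{2L}\|\nabla\ell(x)-\nabla\ell(y)\|^2\le\ell(x)-\ell(y)-\langle\nabla\ell(y),x-y\rangle\le\frac L2\|x-y\|^2.\tag{5}$$
Since $\ell_z(x_*)=0$ and $\nabla\ell_z(x_*)=0$, taking $y=x_*$ gives
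$$\frac1{2L}\|\nabla\ell_z(x)\|^2\le\ell_z(x)\le\frac L2\|x-x_*\|^2.\tag{6}$$

**Rényi differential privacy (RDP).** The following facts are used only for the privacy claims. The first three are from Mironov (2017).

- A Gaussian mechanism whose sensitivity is at most $a$ times its noise standard deviation is $(\alpha,\alpha a^2/2)$-RDP.
- RDP is preserved by post-processing, and its costs add under adaptive composition.
- $(\alpha,\varepsilon')$-RDP implies $(\varepsilon'+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP.
- A Gaussian mechanism with $a=2/(b\sigma)$, applied to $b$ of $m$ records sampled without replacement, is $(\alpha,\mathcal S(\sigma))$-RDP (Wang et al., 2019, Theorem 9).

## B DP Guarantee Analysis

*Proof of Proposition 1.* The releases in step 1 cost at most $2\alpha R/(m\sigma^C)^2=\varepsilon/4$ in RDP. The local updates cost at most $KR\,\mathcal S(\sigma)\le\varepsilon/4$. Conversion to DP adds at most $\varepsilon/2$.

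Since $\alpha=\widetilde O(1/\varepsilon)$, the bound on $\sigma^C$ is immediate. If $\alpha\theta>2$, then $\sigma^2<2\alpha/b^2=\widetilde O(s_2)$. Otherwise $\theta\le1$ and $e^{j(j-1)\theta/2}\le e^j$ for $j\le\alpha$. The condition on $b$ says that $\gamma\alpha\le\theta\wedge\frac1{2e}$, so
$$\mathcal S(\sigma)\le\frac{O(\gamma^2\alpha^2\theta)+2\sum_{j\ge3}(e\gamma\alpha)^j}{\alpha-1}=O(\gamma^2\alpha\theta)=O\Big(\frac\alpha{m^2\sigma^2}\Big).$$
By continuity, the minimum in (1) satisfies $KR\,\mathcal S(\sigma)=\varepsilon/4$. Hence $\sigma^2=\widetilde O(s_1)$. ∎

## C Utility Analysis

### C.1 Useful Concentration Results

**Lemma 1.** *We have $\mathbb P(E)\ge1-3u/4$. If $2hL\le1$, then with probability at least $1-u/4$,*
$$\frac h2\sum_rF_r\le\sum_rM_r+\frac{2h\eta\sigma^2}P\sum_rC_r^2+\Delta^2\log\frac4u.\tag{7}$$

*Proof.* The bound $\mathbb P(|N(0,1)|\ge t)\le e^{-t^2/2}$ gives $\mathbb P(|\bar\xi_r|\ge\nu)\le u/(2R)$. For $Z\sim N(0,I_d)$, Jensen's inequality gives $\mathbb Ee^{\|Z\|^2/(4d)}\le\mathbb Ee^{Z_1^2/4}=\sqrt2$. Hence
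$$\mathbb P(\|Z\|^2>\lambda d)\le\sqrt2e^{-\lambda/4}\le\frac u{4PKR}.$$
The event $E$ involves $P(K-1)+1\le PK$ Gaussian vectors per round, so a union bound proves the first claim.

Now condition on everything up to and including step 2 of round $r$. Then $\hat F_r$ depends only on the new minibatches and $\Xi_r$ only on the new Gaussian vectors, so they are independent.

The variable $h\hat F_r/\Delta^2$ has mean $hF_r/\Delta^2$. By (6) it lies in $[0,1]$, where $e^{-t}\le1-t/2$. The variable $2\langle\Xi_r,x_{r-1}-x_*\rangle/\Delta^2$ is a centered Gaussian with variance at most $4h\eta\sigma^2C_r^2/(P\Delta^2)$. The conditional expectation therefore satisfies
$$\mathbb E_r\,e^{-M_r/\Delta^2}\le\exp\Big(-\frac{hF_r}{2\Delta^2}+\frac{2h\eta\sigma^2C_r^2}{P\Delta^2}\Big).$$
By the tower property,
$$\mathbb E\exp\Big(\frac1{\Delta^2}\sum_r\Big(\frac{hF_r}2-\frac{2h\eta\sigma^2C_r^2}P-M_r\Big)\Big)\le1.$$
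Markov's inequality gives (7). ∎

### C.2 Analysis of Clipping

**Lemma 2.** *Let $C>0$, $L\|x-y\|\le C$ and $v=\mathrm{Clip}(\nabla\ell_z(y),C)$. Then*
$$2\langle v,x-x_*\rangle\ge\ell_z^C(x)+\frac{\|v\|^2}L-L\|x-y\|^2,\tag{8}$$
$$\ell_z^C(y)\le4\ell_z^C(x)+L\|x-y\|^2.\tag{9}$$

*Proof.* Write $w=w_z^C$. The numbers $1/w(x)$ and $1/w(y)$ are at least $1$ and differ by at most $L\|x-y\|/C\le1$. Hence $w(x)/2\le w(y)\le2w(x)$.

Apply the lower bound in (5) to the pair $(x_*,y)$ and the upper bound to $(x,y)$:
$$\langle\nabla\ell_z(y),y-x_*\rangle\ge\ell_z(y)+\frac{\|\nabla\ell_z(y)\|^2}{2L},$$
$$\langle\nabla\ell_z(y),x-y\rangle\ge\ell_z(x)-\ell_z(y)-\frac L2\|x-y\|^2.$$
Add these and multiply by $2w(y)$. Since $2w(y)\ge w(x)$ and $w(y)^2\le w(y)\le1$, we obtain (8).

By (5), Young's inequality and (6),
$$\ell_z(y)\le\ell_z(x)+\frac{\|\nabla\ell_z(x)\|^2}{2L}+L\|x-y\|^2\le2\ell_z(x)+L\|x-y\|^2.$$
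Multiplying by $w(y)\le1\wedge2w(x)$ gives (9). ∎

*Proof of Proposition 2.* Write $S=S(x_{r-1})$. Since $\hat G\ge G$, the truncation in step 1 is inactive, and $\frac1P\sum_pG_r^{(p)}=S+\bar\xi_r$. On $E$ we have $0<\bar\xi_r+\nu<2\nu$. Thus $C_r>0$ and
$$\hat G^2\wedge2\tau S\le C_r^2\le2\tau S+4\tau\nu.$$
The left inequality gives $\|\nabla\ell_z(x_{r-1})\|^2\le\hat G^2\wedge\tau_1^{\max}S\le\kappa^2C_r^2$. All weights at $x_{r-1}$ are therefore at least $1/\kappa$, so $f(x_{r-1})\le\kappa F_r$. By (6), $S\le2Lf(x_{r-1})\le2L\kappa F_r$. Substitute this into the right inequality. ∎

### C.3 Convergence Analysis

*Proof of Proposition 3.* Write $x=x_{r-1}$. Clipped gradients have norm at most $C_r$. On $E$, the triangle inequality gives
$$\|x_{k,r-1}^{(p)}-x\|\le\eta kC_r+\eta\sigma C_r\sqrt{\lambda kd}\le\rho C_r\le C_r/L\qquad(0\le k<K).\tag{10}$$
So (8) applies to each of the $PKb$ clipped gradients used in the round. Let $\bar v$ be their average. Averaging (8) and using the convexity of $\|\cdot\|^2$ gives
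$$2\langle\bar v,x-x_*\rangle\ge\hat F_r+\frac{\|\bar v\|^2}L-L\rho^2C_r^2.$$
The point $x_r$ is the projection of $x-h\bar v-\Xi_r$ onto a ball containing $x_*$. Therefore
$$\begin{aligned}\|x_r-x_*\|^2&\le\|x-x_*\|^2-2\langle h\bar v+\Xi_r,x-x_*\rangle+2h^2\|\bar v\|^2+2\|\Xi_r\|^2\\&\le\|x-x_*\|^2-M_r+hL\rho^2C_r^2+2\|\Xi_r\|^2,\end{aligned}$$
where we used $2h^2\le h/L$. Finally, $\|\Xi_r\|^2\le h\lambda\eta\sigma^2dC_r^2/P$ on $E$. ∎

*Proof of Theorem 1.* The first two conditions in (2) are deterministic, so we may assume them. By Lemma 1, both $E$ and (7) hold with probability at least $1-u$. Fix such an outcome with $16\psi LA\le1$.

Summing Proposition 3 over rounds gives
$$\sum_rM_r\le\Delta^2+h\Big(L\rho^2+\frac{2\lambda\eta\sigma^2d}P\Big)\sum_rC_r^2.$$
Insert this into (7) and use $\lambda d\ge2$:
$$\frac12\sum_rF_r\le\frac{\Delta^2\log(4e/u)}h+A\sum_rC_r^2.$$
Proposition 2 and $16\psi LA\le1$ give $AC_r^2\le F_r/4+4\tau\nu A$. Hence
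$$\frac1R\sum_rF_r\le\frac{4\Delta^2\log(4e/u)}{hR}+16\tau\nu A.\tag{11}$$
By (10), each $\bar x_{k-1,r-1}$ with $k\in[K]$ lies within $\rho C_r$ of $x_{r-1}$. Averaging (9) over $z\in D$ yields
$$f^{C_r}(\bar x_{k-1,r-1})\le4F_r+AC_r^2\le\frac{17}4F_r+4\tau\nu A.$$
Average over $k$ and $r$, and apply (11). ∎

### C.4 Proofs of the Corollaries

*Proof of Corollary 1.* By Proposition 1, hypothesis (3) ensures
$$\eta\le\frac1{100\lambda}\Big(\frac1{\phi KL}\wedge\frac1{\phi L\sigma\sqrt{Kd}}\wedge\frac P{\psi L\sigma^2d}\Big).$$
Since $\phi\ge1\vee\sqrt\psi$, we get $2\eta KL\le1$, $L\rho\le1/(100\phi)$ and $16\psi LA\le16/100^2+48/100<1$. So (2) holds. Now substitute
$$\nu=\widetilde O\Big(\frac{\sqrt RG^2}{m\sqrt P\varepsilon}\Big),\qquad A=\widetilde O\Big(\eta^2K^2L+\eta^2KLds+\frac{\eta ds}P\Big)$$
into Theorem 1. ∎

*Proof of Corollary 2.* With full batches, the updates cost $2\alpha R/(m\sigma)^2=\varepsilon/4$ in RDP. Privacy follows as in Appendix B.

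Here $\rho=0$, $A=\widetilde O(R\epsilon_0^2)$ and $\nu=\widetilde O(\epsilon_0\sqrt{R/d})$. Take $R=1\vee\lfloor1/(\Lambda U)\rfloor$ for a sufficiently large polylogarithmic factor $\Lambda\ge1$. If $\Lambda U>1$, then $x^{(\rm out)}=x_{\rm ini}$, and (6) gives $f(x^{(\rm out)})=O(1)=\widetilde O(U)$.

Otherwise $R\bar\psi\epsilon_0^2\le1/\Lambda$, so (2) holds when $\psi\le\bar\psi$. On the event used to prove Theorem 1, convexity and Proposition 2 give
$$f(x^{(\rm out)})\le\kappa\mathcal E\le\kappa\,\widetilde O\Big(\frac1R+\frac{\tau\epsilon_0^3R^{3/2}}{\sqrt d}\Big)\le\widetilde O(\kappa U).$$
The last step uses $\tau\epsilon_0^3/\sqrt d\le U^{5/2}$ and $1/(2\Lambda U)\le R\le1/U$. ∎

## D Necessity of the Two Corrections

This appendix supports Remark 1 and is not used in the proofs above.

Fix $\varepsilon,\delta,u$ and let the integer $t$ tend to infinity. In both examples all records have the same loss $\ell$, and
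$$x_*=0,\qquad m=t^2,\qquad b=\tau=L=G=\hat G=1.$$
Thus $\tau_1^{\max}=\psi=1$ and $\phi=2$, and the two sampling schemes coincide.

We use the exact calibration (1). The formula for $\mathcal S$ gives $\mathcal S(\sigma')=O((m\sigma')^{-2}+m^{-3})$ for $\sigma'\ge1$. Keeping only its $\gamma^2$ term shows that the calibrated $\sigma$ satisfies $e^{4/\sigma^2}-1=O(m^2/(KR))$. These two estimates give the orders of $\sigma$ stated below. The condition on $b$ then holds for large $t$.

**Example 1: (3) cannot be replaced by (3′).** Let $\ell(x)=\|x\|^2/2$ on the unit ball and $\ell(x)=\|x\|-1/2$ outside it. Take
$$P=K=B=\|x_{\rm ini}\|=1,\qquad d=R=t,\qquad\eta=t^{-1/4}.$$
Then $\Omega(1/\log t)\le\sigma^2\le1$, and (3′) holds with a polynomial margin.

With probability $1-o(1)$, every round has $|\bar\xi_r|\le1/2$ and $\|\zeta_{1,r}^{(1)}\|\ge\sqrt t/2$. On this event, $\|x_{r-1}\|=1$ implies $C_r=1$. The added noise then has norm at least $\eta\sigma\sqrt t/2\ge2$, so $\|x_r\|=1$ after projection. By induction, $\mathcal E=1/2$. However, the right side of (4), with either bracket, is $\widetilde O(t^{-3/4})$.

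**Example 2: the bracket in (4) cannot be replaced by (4′).** Let $d=1$, $\ell(0)=0$ and $\ell'(x)=\mathrm{Clip}(x\vee\frac x2,1)$. Take
$$K=2,\qquad R=t^5,\qquad P=t^{20},\qquad\eta=\frac1t,\qquad B=\frac{\eta\sigma\sqrt\nu}{\log t},\qquad x_{\rm ini}=-B.$$
Then $\sigma^2=\Theta(t)$ and $\nu\to0$. Both (3) and (3′) hold with a polynomial margin. We show that the server model stays at $-B$.

Suppose $x_{r-1}=-B$. Except with probability $(u/(2PR))^{1/4}\le t^{-25/4}$, we have $|\bar\xi_r|\le\nu/2$, and hence $\nu\le C_r^2\le4\nu$. Condition on such a value of $C_r$, and put $a=\eta\sigma C_r$, so that $B\le a/\log t$.

The clipped gradient is the 1-Lipschitz function $\chi(y)=\mathrm{Clip}(y\vee\frac y2,C_r)$. With independent standard Gaussians $Z,Z'$, a client's two iterates are
$$y_1=-B+\eta B/2+aZ,\qquad y_2=y_1-\eta\chi(y_1)+aZ'.$$
Since $a/C_r=\eta\sigma\to0$ and $B=o(a)$, dominated convergence gives
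$$\mathbb E\chi(y_1)=(c+o(1))a,\qquad c=\mathbb E\big[Z\vee\tfrac Z2\big]>0,$$
uniformly in $C_r$. Thus $\mathbb Ey_2=-B-(c+o(1))\eta a$ and $\mathrm{Var}(y_2)=O(a^2)$. By Chebyshev's inequality, the average over the $P$ clients is below $-B$ except with probability $O(1/(\eta^2P))=O(t^{-18})$. The projection then returns $x_r=-B$.

A union bound over the $t^5$ rounds shows that $x_r=-B$ for all $r$ with probability $1-o(1)$. No clipping occurs at $-B$, so the terms with $k=1$ alone give
$$\mathcal E\ge\frac{B^2}8=\Omega\Big(\frac\nu{t\log^2t}\Big).$$
The published bound is $\widetilde O(\nu/t^2)$, which is smaller by a factor of $t$ up to logarithms.
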